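# Minimax Regret for Distributed Adversarial Bandits with Any Global Objective: A Variance Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed adversarial bandits in which the global loss of an action is an arbitrary known function $F$ of the $N$ agents' local losses. For every symmetric nondecreasing $F$ and every connected network, we show that the minimax regret is $\widetilde\Theta\big(\sqrt{(D+K\sigma_F^2)T}\big)$. Here $K$ is the number of actions, $D$ is the diameter, $T\ge\max\{K,D\}$ is the horizon, and $\sigma_F^2$ is the largest variance of $F$ on i.i.d. inputs. Gossip attains this bound with $D$ replaced by $\rho^{-1/2}$, where $\rho$ is the spectral gap. The factor $1/N$ in the rate of Qiu, Zhang and Cesa-Bianchi (2026), who treat the average, is thus the variance of a sample mean. Up to logarithmic factors, cooperation gives a speedup of $N^{\min\{1,2/p\}}$ for the $\ell_p$ mean, $r$ for the mean of the $r$ largest losses, and the Dvoretzky dimension for any symmetric norm. It gives no speedup for a quantile. Both hypotheses on $F$ are necessary for this formula. Without them, we still determine the minimax regret of every $F$ within a factor $O(\sqrt{\log K})$.

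## 1 Introduction

In distributed adversarial bandits, each of $N$ networked agents sees only its own loss for the action it plays, but is charged the global loss of that action. When the global loss is the average of the local ones, Qiu et al. (2026) obtained the rate $\widetilde\Theta\big(\sqrt{(\rho^{-1/2}+K/N)T}\big)$, improving on Yi and Vojnović (2023). The term $K/N$ is a linear speedup: the agents can divide the work of exploration even though their losses are unrelated.

The average is only one way to judge an action. A replicated service may care about its median or worst latency. Fair federated learning uses maxima, powers and tail averages of the clients' losses (Mohri et al., 2019; Li et al., 2020; Laguel et al., 2021). For such objectives the known argument breaks down, because one agent's observation no longer gives an unbiased estimate of its contribution. If the agents spread over the actions, each action is judged from a small sample, and the resulting bias can cause linear regret. If they all play the same action, the bias disappears, and so does the speedup. This leads to the following question:

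> *For a given global objective, how much faster do $N$ agents learn than one?*

**Contributions and technical challenges.** We answer this question for every objective $F$. Our main result concerns objectives that are anonymous and monotone, the two basic axioms for a social cost. For these, the speedup is $1/\sigma_F^2$ up to logarithmic factors, where

$$\sigma_F^2\triangleq\max_{\nu}\ \operatorname{Var}F(X_1,\dots,X_N),\qquad X_1,\dots,X_N\ \text{i.i.d. with law }\nu. \tag{1}$$

Although the losses are adversarial, the answer depends only on how $F$ behaves on i.i.d. inputs.

| Global objective | Speedup $1/\sigma_F^2$ |
|---|---|
| Mean, interquartile mean, Lipschitz increasing function of the mean | $\Theta(N)$ |
| $\ell_p$ mean, $p\ge1$ | $\Theta(N^{\min\{1,2/p\}})$ |
| Mean of the $r$ largest losses (CVaR) | $\Theta(r)$ |
| Any symmetric norm | $\widetilde\Theta(\text{Dvoretzky dimension})$ |
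| Maximum, median, any quantile | $\Theta(1)$ |

There are three obstacles. First, the bias must be removed without giving up parallel exploration. We do this by splitting the agents into a random number of nested teams whose reports telescope to $F$.

Second, (1) controls only typical fluctuations, whereas the adversary chooses the worst input and $F$ may have jumps. We use monotonicity to trap every input between two i.i.d. samples whose laws are close in Hellinger distance.

Third, the lower bound must cover every way of assigning agents to actions. A minimax argument shows that either a good team estimator exists, or one pair of loss distributions is hard for all assignments at once. This argument needs no assumption on $F$.

### 1.1 Related works

**Distributed and cooperative bandits.** The closest work is Qiu et al. (2026). We keep their feedback model and their idea of separating learning from communication by blocks, which builds on Wan et al. (2024). We handle the resulting delay by interleaving learners, as in Joulani et al. (2013). Their lower bound is for a particular graph, while ours holds on every graph. Speedups with identical local losses are studied by Seldin et al. (2014) and Cesa-Bianchi et al. (2019).

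**Nonlinear objectives.** Woodruff and Zhou (2026) aggregate the servers' losses in each round by an $\ell_p$ norm and study communication under full information. Busa-Fekete et al. (2017) and Zhang et al. (2024) apply welfare functions to expected outcomes, with a single action chosen for everyone. Exploration is not divided among agents in these models. To our knowledge, no minimax rate was known for distributed adversarial bandits with a nonlinear objective.

**Estimating functionals.** Our telescoping estimator is randomized multilevel Monte Carlo (Giles, 2008; Blanchet and Glynn, 2015), which Levy et al. (2020) use for robust optimization. Hellinger distance governs sampling lower bounds in Donoho and Liu (1991) and Bar-Yossef et al. (2001). Our duality argument follows the approach of Polyanskiy and Wu (2019) and is related to the duality of Foster et al. (2022) for adversarial decision making. Concentration parameters of symmetric norms also determine their streaming complexity (Błasiok et al., 2017).

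## 2 Preliminaries

The agents are the vertices $V=[N]$ of a connected undirected graph of diameter $D$. We assume $N,K\ge2$ and set $\Lambda\triangleq\ln(2eN)$. Hidden constants are universal, and $\widetilde O,\widetilde\Theta$ hide only powers of $\log N$ and $\log K$.

**Objectives.** Local losses lie in a finite set $\mathcal X\subset[0,1]$ containing $0$ and $1$. No regret bound below involves $|\mathcal X|$. A *profile* is a vector $x\in\mathcal X^N$, and $x_S$ is its restriction to $S\subseteq V$. An *objective* is a known function $F:\mathcal X^N\to[0,1]$, normalized so that $\min F=0$ and $\max F=1$. It is *anonymous* if it is invariant under permutations, and *monotone* if it is nondecreasing in each coordinate. In (1), $\nu$ ranges over all distributions on $\mathcal X$.

**Distributed $K$-armed bandits.** An oblivious adversary fixes losses $\ell_t(i,k)\in\mathcal X$. In round $t$, agent $i$ plays $A_t(i)\in[K]$, observes $\ell_t(i,A_t(i))$, and exchanges messages with its neighbors. The global loss and the regret are

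$$L_t(k)\triangleq F\big(\ell_t(1,k),\dots,\ell_t(N,k)\big),\qquad \mathrm{Reg}_T\triangleq\max_{i\in V}\mathbb E\sum_{t=1}^TL_t(A_t(i))-\min_{k}\sum_{t=1}^TL_t(k).$$

We write $\mathrm{Reg}_T^\star$ for the minimax regret when messages are unrestricted.

**Gossip protocol.** A gossip step multiplies the agents' values by a symmetric doubly stochastic matrix $W$ supported on the graph, with second largest singular value $1-\rho<1$. Our algorithms need one operation, *summation with latency $B$*: each agent holds a bit vector, and after $B$ rounds every agent knows the coordinatewise integer sum.

**Lemma 1.** *Summation is possible with $B=O(\rho^{-1/2}\log N)$ using gossip, and with $B=2D$ using unrestricted messages.*

The proof is in Appendix A.

## 3 Arbitrary Objectives: A Reduction to Team Designs

In this section, we reduce the bandit problem to a one-round estimation problem that involves no network.

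**Definition 2 (Team design).** A *design with $m$ teams* consists of a random seed $\omega$ with finitely many values, a partition $S_1,\dots,S_m$ of $V$ determined by $\omega$, and real-valued reports $g_p=g_p(\omega,x_{S_p})$ such that

$$\mathbb E\sum_{p=1}^m g_p(\omega,x_{S_p})=F(x)\qquad\text{for every profile }x.$$

Teams may be empty. The *cost* of the design is $\max_x\mathbb E\sum_pg_p^2$, and $v_F(m)$ is the infimum of the cost over designs with $m$ teams.

One team reporting $F(x)$ has cost $1$. For the average, $N$ singletons reporting $x_i/N$ have cost $1/N$.

Algorithm 1 lets each team draw its own action and treats its report as a local loss. Reports can be negative and heavy-tailed. We therefore clip the estimates and subtract a bonus, as is done for heavy-tailed adversarial bandits (Cheng et al., 2024).

> **Algorithm 1: Reduction from distributed bandits to team designs**
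>
> **Input:** a design with $m$ teams and cost at most $v$, latency $B$, learning rate $\eta$.
>
> Split the rounds into blocks $\tau=0,1,\dots$ of length $B$. Play arbitrarily in block $0$. For each $\tau\ge1$:
>
> 1. **Plan (block $\tau-1$).** Agent 1 sets $q_\tau(k)\propto\exp\big(-\eta\sum_{\tau'}y_{\tau'}(k)\big)$, summing over $1\le\tau'<\tau$ with $\tau'\equiv\tau\pmod3$. For each round $t$ of block $\tau$, it independently draws a seed $\omega_t$ and actions $a_{t,1},\dots,a_{t,m}\sim q_\tau$. It announces the teams and actions by summation.
> 2. **Play (block $\tau$).** In round $t$, all members of team $p$ play $a_{t,p}$.
> 3. **Collect (block $\tau+1$).** The observations reach agent 1 by summation. It computes each team's report $g_{t,p}$ and
> $$\hat z_\tau(k)=\sum_{t\in\text{block }\tau}\ \sum_{p=1}^m\frac{\mathbb 1\{a_{t,p}=k\}}{q_\tau(k)}\,g_{t,p}.$$
> 4. **Correct.** Let $s_\tau(k)=B^2+Bv\big(m+1/q_\tau(k)\big)$. If $\eta^2s_\tau(k)\le1$, set $y_\tau(k)=\max\{\hat z_\tau(k),-1/\eta\}-\eta s_\tau(k)$. Otherwise set $y_\tau(k)=0$.

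**Theorem 3.** *For every objective, Algorithm 1 with $\eta=\sqrt{\ln K/\big(2T(B+(K+m)v)\big)}$ satisfies*

$$\mathrm{Reg}_T\le10\sqrt{\big(B+(K+m)v\big)T\ln K}.$$

The proof is in Appendix B. With singleton teams, the theorem recovers the rate of Qiu et al. (2026). For a general design, giving each agent its own slots results in messages with $O(BN\log(K|\mathcal X|))$ coordinates. The next section reduces this for common objectives.

## 4 Anonymous Monotone Objectives: The Variance Law

We now construct a design whose cost is governed by $\sigma_F^2$.

**Theorem 4.** *For every anonymous monotone $F$, Algorithm 1 with the nested design below satisfies*

$$\mathrm{Reg}_T=O\Big(\sqrt{\big(B+K\sigma_F^2\log^2K\log^2N\big)T\log K}\Big).$$

*With gossip, this is $\widetilde O\big(\sqrt{(\rho^{-1/2}+K\sigma_F^2)T}\big)$.*

*Suppose further that $F(x)=\phi\big(\frac1N\sum_i\psi(x_i)\big)$, where $\phi$ and $\psi$ are nondecreasing and $\psi$ takes $\beta$-bit nonnegative integer values. Then messages with $O\big((K+B)(\beta+\log K)\big)$ coordinates suffice.*

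**Proof sketch of Theorem 4.** The proof has two ingredients. The first removes bias. An *$M$-sample* is a random set containing each agent independently with probability $1/M$. Say that $F$ is *$\kappa$-sampleable* if, for every $M\ge1$, some estimator $\Psi_M\in[0,1]$ satisfies

$$\mathbb E\big(\Psi_M(S,x_S)-F(x)\big)^2\le\kappa M\qquad\text{for all }x,\text{ where }S\text{ is an }M\text{-sample}.$$

We take $\Psi_1=F$, and write $\kappa_F$ for the infimum of such $\kappa$.

The *nested design* of depth $J\ge1$ gives each agent an independent uniform label in $\{0,1\}^J$. For a string $p$ of length $j\le J$, let $S_p$ be the set of agents whose label starts with $p$, and let $Z_p=\Psi_{2^j}(S_p,x_{S_p})$. The design picks level $j=J$ with probability $1/2$, and each level $j\in\{0,\dots,J-1\}$ with probability $1/(2J)$. Its teams are the sets $S_p$ with $|p|=j$, and they report

$$g_p=\begin{cases}2^{1-J}Z_p&\text{if }j=J,\\[2pt] 2J\,2^{-j}\big(Z_p-\tfrac12(Z_{p0}+Z_{p1})\big)&\text{if }j<J.\end{cases}$$

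Small teams evaluate many actions roughly, and large teams estimate corrections for a few.

**Lemma 5.** *If $F$ is $\kappa$-sampleable, this is a design with $m=2^J$ teams and cost at most $2/m+12J^2\kappa$.*

The second ingredient bounds $\kappa_F$ by the variance. Let $\mu_x$ be the empirical distribution of a vector $x$, taken to be the point mass at $0$ if $x$ is empty. For a distribution $\nu$ on $\mathcal X$ and $s\in\mathcal X\setminus\{0\}$, define

$$\theta_\nu(s)\triangleq\arcsin\sqrt{\nu([s,1])},\qquad d(\nu,\nu')\triangleq\max_s|\theta_\nu(s)-\theta_{\nu'}(s)|.$$

Write $\nu\preceq\nu'$ if $\theta_\nu\le\theta_{\nu'}$ pointwise, which is stochastic dominance. An *extension* of $F$ is a $[0,1]$-valued map $\Phi$ on distributions that is nondecreasing for $\preceq$ and satisfies $\Phi(\mu_x)=F(x)$ for all profiles. Every anonymous monotone objective has one, namely $\Phi(\nu)=\max\{F(x):\mu_x\preceq\nu\}$.

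The key lemma turns the variance bound (1) into a deterministic continuity bound.

**Lemma 6.** *For every extension $\Phi$ of an anonymous monotone $F$, and all $\nu,\nu'$,*

$$|\Phi(\nu)-\Phi(\nu')|\le50\,\sigma_F\big(\sqrt{N\Lambda}\;d(\nu,\nu')+\Lambda\big).$$

To prove it, we shift $\theta_\nu$ up and down until i.i.d. samples from the shifted laws lie above and below both $\nu$ and $\nu'$. Each small shift is hard to detect from $N$ samples, so it moves the mean of $F$ by at most $2\sigma_F$.

An $M$-sample has empirical distribution within $\widetilde O(\sqrt{M/N})$ of $\mu_x$ in the metric $d$. This gives the following.

**Lemma 7.** *An anonymous monotone $F$ is $O(\sigma_F^2\Lambda^2)$-sampleable, using the plug-in estimator $\Psi_M(S,x_S)=\Phi(\mu_{x_S})$.*

Theorem 4 follows from Theorem 3 and Lemmas 5 and 7 with $m\approx K/B$. Full proofs are in Appendix C.

### 4.1 Examples

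If changing one coordinate changes $F$ by $O(1/N)$, the Efron–Stein inequality gives $\sigma_F^2=O(1/N)$. A quantile takes only the values $0$ and $1$ on binary profiles. For some Bernoulli law its mean is therefore $1/2$, and $\sigma_F^2=1/4$. The remaining entries of the table in Section 1 follow from the next result, in which $\mathbf 1_j$ has $j$ ones and $N-j$ zeros.

**Corollary 8.** *Every anonymous monotone $F$ satisfies $\sigma_F\ge b_0/20$, where $b_0\triangleq\max_{j\in[N]}F(\mathbf 1_j)/\sqrt j\ge N^{-1/2}$.*

*Suppose that $F$ is a norm invariant under permutations and sign changes. Let $b\triangleq\max_{\|y\|_2=1}F(y)$, and let $\gamma$ be a standard Gaussian vector. Then $\sigma_F\le b\le b_0\sqrt\Lambda$, and*

$$1/\sigma_F^2=\widetilde\Theta\big((\mathbb E F(\gamma)/b)^2\big).$$

The last quantity is the Dvoretzky dimension of the norm. It measures the largest dimension at which random sections of the unit ball are nearly Euclidean (Milman and Schechtman, 1997). For the $\ell_p$ mean, $b=b_0=N^{-1/\max\{2,p\}}$, so the linear speedup persists exactly up to $p=2$. For the mean of the $r$ largest losses, $b=b_0=r^{-1/2}$.

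## 5 Lower Bound

In this section, we show that no protocol improves substantially on team designs. All proofs are in Appendix D.

**Theorem 9.** *For every objective, every connected graph and every $T\ge\max\{K,D\}$,*

$$\mathrm{Reg}_T^\star\ge\max\Big\{\tfrac1{12}\sqrt{DT},\ \tfrac1{200}\sqrt{Kv_F(K)T}\Big\}.$$

*The second bound holds even if all observations are shared immediately.*

The next lemma bounds the cost of every design from below.

**Lemma 10.** *For every objective $F$, every $m$ and every product distribution $P$, we have $v_F(m)\ge\operatorname{Var}_PF$. If $F$ is anonymous, then also $\kappa_F=O(v_F(m)\log N)$.*

Together with our upper bounds for $B=2D$, these results determine the minimax regret.

**Theorem 11.** *On every connected graph and for $T\ge\max\{K,D\}$:*

1. *For every $F$, $\mathrm{Reg}_T^\star$ is $\Omega\big(\sqrt{(D+Kv_F(K))T}\big)$ and $O\big(\sqrt{(D+Kv_F(K))T\log K}\big)$.*
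2. *For anonymous $F$, $\mathrm{Reg}_T^\star=\widetilde\Theta\big(\sqrt{(D+K\kappa_F)T}\big)$.*
3. *For anonymous monotone $F$, $\mathrm{Reg}_T^\star=\widetilde\Theta\big(\sqrt{(D+K\sigma_F^2)T}\big)$.*

Gossip attains these rates up to logarithmic factors whenever $\rho^{-1/2}=\widetilde O(D)$, as for the lazy walk on a path or a cycle. Finally, neither hypothesis in part 3 can be dropped.

**Proposition 12.** *For all large $N$, there are a monotone objective and an anonymous objective that each have variance $O(1/N)$ under every product distribution, yet satisfy $v_F(m)=\Omega(1)$ for all $m$.*

We have not determined the exact logarithmic factors, or the message length needed for a general objective.

## Appendix A. Auxiliary Results

**Proof of Lemma 1.** With unrestricted messages, add the vectors up a breadth-first tree and broadcast the result.

For gossip, we use Chebyshev acceleration (Scaman et al., 2017). If $\rho=1$, one step suffices. Otherwise let $C_B$ be the Chebyshev polynomial of degree $B$, and set $R(z)=C_B\big(\frac z{1-\rho}\big)/C_B\big(\frac1{1-\rho}\big)$. Then $R(1)=1$, and $|R(z)|\le2(1+\sqrt{2\rho})^{-B}$ for $|z|\le1-\rho$.

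Let $u\in\{0,1\}^N$ be one coordinate of the agents' vectors. After $B$ steps, agent $i$ knows $(W^ju)_i$ for all $j\le B$, and hence $(R(W)u)_i$. This differs from the mean of $u$ by at most $2\sqrt N(1+\sqrt{2\rho})^{-B}$. For some $B=O(\rho^{-1/2}\log N)$ the error is below $1/(2N)$, so multiplying by $N$ and rounding gives the exact sum. ∎

Let $H^2(P,Q)\triangleq\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ and $\bar F(\nu)\triangleq\mathbb E_{\nu^{\otimes N}}F$.

**Lemma 13.** *If $NH^2(\nu,\nu')\le1/4$, then $|\bar F(\nu)-\bar F(\nu')|\le2\sigma_F$.*

**Proof.** Let $P,Q$ be the two product laws, so that $H^2(P,Q)\le NH^2(\nu,\nu')\le1/4$. Let $\Delta$ be the difference of the two means and $c$ their midpoint. By Cauchy–Schwarz,

$$|\Delta|=\Big|\sum_x(F-c)(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)\Big|\le2H(P,Q)\sqrt{\sigma_F^2+\Delta^2/4}.$$

Hence $\Delta^2\le\sigma_F^2+\Delta^2/4$, which implies the claim. ∎

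The next lemma is a confidence band of the type introduced by Berk and Jones (1979).

**Lemma 14.** *Let $\hat\nu$ be the empirical distribution of $n\ge1$ draws, taken either i.i.d. from $\nu$ or without replacement from a population with empirical distribution $\nu$. Then $\mathbb P(d(\hat\nu,\nu)\ge r)\le2ne^{-nr^2}$ for $r>0$, and $\mathbb E\,d(\hat\nu,\nu)^2\le\ln(2en)/n$.*

**Proof.** Under either sampling scheme, a set of mass $p$ has empirical mass at least $a\ge p$ with probability at most $e^{-n\,\mathrm{kl}(a,p)}$, where $\mathrm{kl}$ is the Bernoulli relative entropy (Hoeffding, 1963). By Jensen's inequality, for $\alpha,\alpha'\in[0,\pi/2]$,

$$\mathrm{kl}(\sin^2\alpha,\sin^2\alpha')\ge-2\ln\cos(\alpha-\alpha')\ge(\alpha-\alpha')^2.$$

Fix $j\in[n]$ and consider the sets $[s,1]$ with $\theta_\nu(s)\le\arcsin\sqrt{j/n}-r$. They are nested, so one of them has empirical mass at least $j/n$ only if the largest does. This has probability at most $e^{-nr^2}$. A union bound over $j$ covers all upward deviations, and taking complements covers the downward ones. Integrating the tail gives the second claim. ∎

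## Appendix B. Omitted Proof Details for Theorem 3

The vector $y_\tau$ is available at the start of block $\tau+2$, which is when $q_{\tau+3}$ is computed. The algorithm is therefore well defined.

**Moments.** Condition on all plans for blocks before $\tau$, fix $k$, and omit the indices $\tau$ and $k$. Let $z=\sum_tL_t(k)$, summed over block $\tau$.

For a round $t$, write $g_p$ for the reports on the profile $\ell_t(\cdot,k)$. Given $\omega_t$, the contribution of this round to $\hat z$ has mean $\sum_pg_p$. Its second moment is

$$\Big(\sum_pg_p\Big)^2+\Big(\frac1q-1\Big)\sum_pg_p^2\le\Big(m+\frac1q\Big)\sum_pg_p^2.$$

The rounds are conditionally independent and $0\le z\le B$. Hence $\mathbb E\hat z=z$ and $\mathbb E\hat z^2\le s$. We claim that

$$z-\eta s\le\mathbb Ey\le z,\qquad\mathbb Ey^2\le4s,\qquad\eta y\ge-2. \tag{2}$$

If $\eta^2s\le1$, these follow from $0\le\max\{u,-1/\eta\}-u\le\eta u^2$, from $y^2\le2\hat z^2+2\eta^2s^2$, and from $\eta y\ge-1-\eta^2s$. Otherwise $y=0$ and $0\le z\le\sqrt s<\eta s$, so (2) holds again.

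**Regret.** For $u\ge-2$, we have $e^{-u}\le1-u+\frac54u^2$. Apply the exponential-weights potential argument to each of the three residue classes of $\tau$ and add the results. For every $k$, this gives

$$\sum_\tau\big(\langle q_\tau,y_\tau\rangle-y_\tau(k)\big)\le\frac{3\ln K}\eta+\frac{5\eta}4\sum_\tau\langle q_\tau,y_\tau^2\rangle.$$

Let $A=B+(K+m)v$, so that $\langle q_\tau,s_\tau\rangle=BA$. There are at most $T/B$ blocks with $\tau\ge1$, and in block $\tau$ every agent's action has conditional law $q_\tau$. Block $0$ costs at most $\min\{B,T\}\le\sqrt{BT}$. Taking expectations and using (2),

$$\mathrm{Reg}_T\le\sqrt{BT}+\frac{3\ln K}\eta+6\eta TA=\sqrt{BT}+\sqrt{72\,TA\ln K}\le10\sqrt{TA\ln K}.\qquad∎$$

## Appendix C. Omitted Proof Details for the Variance Law

### C.1 Proof of Lemma 5

Let $Y_j=2^{-j}\sum_{|p|=j}Z_p$. Given the labels, averaging the total report over the level yields

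$$Y_J+\sum_{j<J}(Y_j-Y_{j+1})=Y_0=F(x).$$

Each report depends only on the seed and on $x_{S_p}$, so this is a design.

Level $J$ contributes at most $\frac12\cdot2^J\cdot2^{2-2J}=2/m$ to the cost. For $|p|=j<J$, the set $S_p$ is a $2^j$-sample, and $S_{p0},S_{p1}$ are $2^{j+1}$-samples. The triangle inequality in $L^2$ gives

$$\mathbb E\big(Z_p-\tfrac12(Z_{p0}+Z_{p1})\big)^2\le(1+\sqrt2)^2\kappa2^j\le6\kappa2^j.$$

Level $j$ therefore contributes at most $\frac1{2J}\cdot2^j\cdot(2J2^{-j})^2\cdot6\kappa2^j=12J\kappa$. Summing over $j$ completes the proof. ∎

### C.2 Proof of Lemma 6

**A family of shifted laws.** Let $\Theta$ have density $f(u)=\sin2u$ on $[0,\pi/2]$, and zero elsewhere. Its distribution function on that interval is $\sin^2u$.

Let $\xi(u)$ be the largest $s\in\mathcal X\setminus\{0\}$ with $u<\theta_\nu(s)$, or $0$ if there is none. Since $\theta_\nu$ is nonincreasing, $\xi(u)\ge s$ holds exactly when $u<\theta_\nu(s)$. For $h\in\mathbb R$, let $\nu_h$ be the law of $\xi(\Theta-h)$. Then

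$$\theta_{\nu_h}(s)=\theta_\nu(s)+h,\quad\text{truncated to }[0,\pi/2]. \tag{3}$$

**Small shifts barely move the mean.** Set $\varepsilon=1/(10\sqrt{N\Lambda})$. By data processing,

$$H^2(\nu_h,\nu_{h+\varepsilon})\le\int_{-\varepsilon}^{\pi/2}\big(\sqrt{f(u+\varepsilon)}-\sqrt{f(u)}\big)^2\,du.$$

Since $f$ is $2$-Lipschitz, the integrand is at most $\min\{2\varepsilon,\,4\varepsilon^2/f(u)\}$. Use the second bound on $[\varepsilon,\pi/2-\varepsilon]$, where $f(u)\ge\min\{u,\pi/2-u\}$. Use the first on the remaining set, which has length $3\varepsilon$. The integral is then at most $\varepsilon^2(6+8\ln(1/\varepsilon))$.

Because $\Lambda\ge\ln10$, we have $\ln(1/\varepsilon)\le2\Lambda$. Thus $NH^2(\nu_h,\nu_{h+\varepsilon})\le19N\Lambda\varepsilon^2<1/4$, and Lemma 13 gives

$$|\bar F(\nu_{h+\varepsilon})-\bar F(\nu_h)|\le2\sigma_F\qquad\text{for all }h. \tag{4}$$

**Trapping $\nu$ and $\nu'$.** Let $r=\sqrt{\Lambda/N}$, let $n=\lceil(d(\nu,\nu')+r)/\varepsilon\rceil$, and let $h=n\varepsilon$. Draw $Y\sim\nu_h^{\otimes N}$. By Lemma 14, $d(\mu_Y,\nu_h)\le r$ with probability at least $1-1/e>1/2$.

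On this event, $\mu_Y$ dominates both $\nu$ and $\nu'$. To see this, fix $s$. If (3) is truncated at $s$, then $\nu_h([s,1])=1$, and so $\mu_Y([s,1])=1$ almost surely. Otherwise,

$$\theta_{\mu_Y}(s)\ge\theta_\nu(s)+h-r\ge\max\{\theta_\nu(s),\theta_{\nu'}(s)\}.$$

Hence $F(Y)=\Phi(\mu_Y)\ge\max\{\Phi(\nu),\Phi(\nu')\}$ with probability at least $1/2$. Since $\operatorname{Var}F(Y)\le\sigma_F^2$, Chebyshev's inequality gives

$$\max\{\Phi(\nu),\Phi(\nu')\}\le\bar F(\nu_h)+\sqrt2\,\sigma_F.$$

The symmetric argument gives $\min\{\Phi(\nu),\Phi(\nu')\}\ge\bar F(\nu_{-h})-\sqrt2\,\sigma_F$. Applying (4) along the $2n$ steps from $-h$ to $h$,

$$|\Phi(\nu)-\Phi(\nu')|\le(4n+3)\sigma_F\le\big(40\sqrt{N\Lambda}\,d(\nu,\nu')+40\Lambda+7\big)\sigma_F.$$

This implies the lemma, since $7\le10\Lambda$. ∎

### C.3 Proof of Lemma 7

Given its size, an $M$-sample $S$ is a uniformly random subset. By Lemma 14,

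$$\mathbb E\big[d(\mu_{x_S},\mu_x)^2\,\big|\,|S|\big]\le\frac{2\Lambda}{|S|+1}.$$

This also holds for empty $S$, because $d\le\pi/2$. The binomial law satisfies $\mathbb E[1/(|S|+1)]\le M/(N+1)$. Lemma 6 now gives

$$\mathbb E\big(\Phi(\mu_{x_S})-F(x)\big)^2\le5000\,\sigma_F^2\Lambda^2(2M+1)\le15000\,\sigma_F^2\Lambda^2M.\qquad∎$$

### C.4 Proof of Theorem 4

Let $m=2^J$ be the least power of two that is at least $\max\{2,K/B\}$. Then $m\le2K$. For any $\kappa$-sampleable objective, Lemma 5 gives a design with

$$(K+m)v\le3K\big(2/m+12J^2\kappa\big)\le6B+36KJ^2\kappa. \tag{5}$$

The regret bound follows from Theorem 3 and Lemma 7.

For the message length, use the extension $\Phi(\nu)=\phi(\mathbb E_\nu\psi)$, and let the agents draw their labels privately. This does not change the law of the design. For each round, agent 1 announces only the level and at most $m$ actions. Each agent writes a one and the $\beta$ bits of $\psi(\ell_t(i,A_t(i)))$ into the slot for its label, and zeros into the other $m-1$ slots.

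The sums reveal the size and the $\psi$-total of every $S_p$, which determine all reports. A block thus needs $O(mB(\beta+\log K))$ coordinates, and $mB\le2(K+B)$. ∎

### C.5 Proof of Corollary 8

Bernoulli laws with means $\sin^2\alpha$ and $\sin^2\alpha'$ are at Hellinger distance at most $|\alpha-\alpha'|$. We can move $\alpha$ from $0$ to $\arcsin\sqrt{j/N}$ in at most $\lceil\pi\sqrt j\rceil\le5\sqrt j$ steps of length at most $1/(2\sqrt N)$. By Lemma 13, $\bar F$ changes by at most $10\sigma_F\sqrt j$. It starts at $0$. It ends at a value of at least $F(\mathbf 1_j)/2$, because $j$ is a median of $\mathrm{Bin}(N,j/N)$. This proves $\sigma_F\ge b_0/20$.

Now let $F$ be a symmetric norm. Let $w$ be a subgradient at $X$, and let $X^{(i)}$ be $X$ with coordinate $i$ resampled. Convexity gives $F(X)-F(X^{(i)})\le|w_i|$. By the Efron–Stein inequality,

$$\operatorname{Var}F(X)\le\mathbb E\sum_i\big(F(X)-F(X^{(i)})\big)_+^2\le\mathbb E\|w\|_2^2\le b^2.$$

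For $y_1\ge\dots\ge y_N\ge y_{N+1}=0$, the triangle inequality and Cauchy–Schwarz give

$$F(y)\le b_0\sum_j(y_j-y_{j+1})\sqrt j=b_0\sum_jy_j\big(\sqrt j-\sqrt{j-1}\big)\le b_0\|y\|_2\sqrt{1+\ln N}.$$

Thus $b\le b_0\sqrt\Lambda$. Finally, since $F(\mathbf 1_N)=1$, Jensen's inequality and $F(y)\le\|y\|_\infty$ give $\sqrt{2/\pi}\le\mathbb EF(\gamma)\le\sqrt{2\Lambda}$. ∎

## Appendix D. Omitted Details in Section 5

### D.1 Proof of Theorem 9

**Communication term.** Let $u,w$ be agents at distance $D$, and let $r=\lceil D/2\rceil$. Let $U$ be the set of agents at distance less than $r$ from $u$. Every member of $U$ is at distance at least $r$ from $w$.

Pass from a minimizer of $F$ to a maximizer by changing first the coordinates in $U$ and then the others. One of these two steps raises $F$ by at least $1/2$. Hence there are an agent $i\in\{u,w\}$ and profiles $x^0,x^1$ with $F(x^1)-F(x^0)\ge1/2$ that agree on all agents at distance less than $r$ from $i$.

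Use $n=\lfloor T/r\rfloor\ge T/(2r)$ phases of length $r$. In each phase, a fresh fair coin gives profile $x^0$ to action 1 or to action 2. All other actions, and all actions in leftover rounds, receive $x^1$.

No information about a coin reaches $i$ before its last action in that phase. Its expected loss is therefore at least the average expected loss of actions 1 and 2. A sum of $n$ random signs has expected absolute value at least $\sqrt{n/2}$, so the expected regret is at least $\frac r4\sqrt{n/2}\ge\sqrt{DT}/12$.

**Bandit term: duality.** Write $v=v_F(K)$. Cauchy–Schwarz at a maximizer of $F$ gives $v\ge1/K>0$. Set $\lambda=\sqrt{vT/K}\ge\sqrt v$.

For distributions $P,Q$ on profiles, with marginals $P_S,Q_S$, define

$$\delta_S(P,Q)=\sum_{x_S}\frac{\big(P_S(x_S)-Q_S(x_S)\big)^2}{P_S(x_S)+Q_S(x_S)},\qquad\text{with }0/0=0.$$

This function is continuous and jointly convex. For a partition $\pi=(S_1,\dots,S_K)$ of $V$, let $I_\pi=\sum_p\delta_{S_p}$. Define

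$$\varepsilon\triangleq\max_{P,Q}\min_\pi\big\{\mathbb E_PF-\mathbb E_QF-\lambda I_\pi(P,Q)\big\}\ge0. \tag{6}$$

We claim that $v\le16\lambda\varepsilon+2\varepsilon^2$.

By the minimax theorem for continuous concave-convex functions on compact convex sets, there is a random partition $\pi$ such that $\mathbb E_PF-\mathbb E_QF-\lambda\mathbb E_\pi I_\pi\le\varepsilon$ for all $P,Q$. Moreover, for $a,a'\ge0$,

$$\lambda\frac{(a-a')^2}{a+a'}=\max_{|g|\le2\lambda}\Big\{(a-a')g-\frac{(a+a')g^2}{4\lambda}\Big\}.$$

For reports $g_p(\pi,x_{S_p})\in[-2\lambda,2\lambda]$, write $G_1(x)=\mathbb E_\pi\sum_pg_p$ and $G_2(x)=\mathbb E_\pi\sum_pg_p^2$. The last two facts give

$$\max_{P,Q}\min_g\Big\{\mathbb E_P(F-G_1)-\mathbb E_Q(F-G_1)+\frac{\mathbb E_PG_2+\mathbb E_QG_2}{4\lambda}\Big\}\le\varepsilon.$$

The expression is linear in $(P,Q)$ and convex in $g$. By the minimax theorem again, a single $g$ works for all $P,Q$. Taking point masses shows that $G_2\le2\lambda\varepsilon$ everywhere, and that any two values of $F-G_1$ differ by at most $\varepsilon$.

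Choose $x^0$ with $F(x^0)=0$, and set $c=-G_1(x^0)$ and $R=F-G_1-c$. Then $|R|\le\varepsilon$ and $c^2\le KG_2(x^0)\le2K\lambda\varepsilon$. Consider the following design.

- With probability $1/2$, use $\pi$ with reports $2(g_p+c/K)$.
- Otherwise, put all agents in one team, which reports $2R(x)$.

Its expected total report is $G_1+c+R=F$. Its cost is at most $4\max G_2+4c^2/K+2\varepsilon^2\le16\lambda\varepsilon+2\varepsilon^2$, which proves the claim.

Since $\lambda^2\ge v$, the claim forces $\varepsilon\ge\varepsilon_0\triangleq v/(18\lambda)$.

**Bandit term: the hard instance.** Let $P,Q$ attain (6), and let $\Delta=\mathbb E_PF-\mathbb E_QF$. Then $\Delta\ge\varepsilon_0$, and $I_\pi\le\Delta/\lambda$ for every partition $\pi$. With $\alpha=\varepsilon_0/(2\Delta)\le1/2$, set

$$P^0=\tfrac12(P+Q),\qquad P^1=\tfrac12\big((1-\alpha)P+(1+\alpha)Q\big).$$

The mean of $F$ is smaller under $P^1$ than under $P^0$ by $\varepsilon_0/4$. Since $P^1\ge(P+Q)/4$, we have $\mathrm{KL}(P^0_S\|P^1_S)\le\chi^2(P^0_S\|P^1_S)\le\alpha^2\delta_S(P,Q)$.

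Let $\mathbb P_0$ be the law of all actions and observations when every profile is drawn independently from $P^0$. Define $\mathbb P_k$ in the same way, except that action $k$ uses $P^1$. In each round, the sets $S_{t,k}=\{i:A_t(i)=k\}$ partition $V$. By the chain rule,

$$\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\alpha^2\sum_t\mathbb E_0\sum_k\delta_{S_{t,k}}(P,Q)\le\frac{T\alpha^2\Delta}\lambda\le\frac{T\varepsilon_0}{4\lambda}=\frac K{72}.$$

By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P_0$ and $\mathbb P_k$ is at most $1/12$ on average over $k$. Hence, for some $k$, agent 1 plays $k$ under $\mathbb P_k$ in an expected fraction at most $1/K+1/12\le7/12$ of the rounds. Its expected regret is at least

$$\frac5{12}\cdot\frac{T\varepsilon_0}4=\frac5{864}\sqrt{KvT}\ge\frac1{200}\sqrt{KvT}.$$

In both constructions, some fixed loss sequence attains at least the expected regret. ∎

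### D.2 Proof of Lemma 10

Fix a design of cost $v$.

**Variance.** Let $X\sim P$ be independent of the seed, and let $f=F(X)-\mathbb EF(X)$. Given the seed, the spaces of mean-zero functions of $X_{S_1},\dots,X_{S_m}$ are mutually orthogonal. The projections of $f$ onto them are $f_p=\mathbb E[f\mid\omega,X_{S_p}]$. By unbiasedness, Cauchy–Schwarz and Bessel's inequality,

$$\mathbb Ef^2=\mathbb E\sum_pf\,g_p=\mathbb E\sum_pf_p\,g_p\le\Big(v\,\mathbb E\sum_pf_p^2\Big)^{1/2}\le\big(v\,\mathbb Ef^2\big)^{1/2}.$$

Thus $\operatorname{Var}_PF\le v$.

**Sampling.** At most $N$ teams are nonempty, and the reports of empty teams do not depend on $x$. Comparing a maximizer and a minimizer of $F$ therefore gives $1\le2\sqrt{Nv}$, that is, $1/N\le4v$.

Fix $M\ge1$, and set $n=\lceil8\ln N\rceil$ and $M'=16nM$. Select each pair $(\omega,p)$ an independent Poisson number of times, with mean $\mathbb P(\omega)/M'$. Let $Z$ be $M'$ times the sum of the selected reports. Then $\mathbb EZ=F(x)$ and $\operatorname{Var}Z\le M'v$. Computing $Z$ reads at most $N/M'$ coordinates in expectation.

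By Markov's and Chebyshev's inequalities, with probability at least $3/4$ this procedure reads at most $8N/M'$ coordinates and has squared error at most $8M'v$. Run it $n$ times independently, replacing by zero any run that would read more. Output the median, truncated to $[0,1]$. This reads at most $N/(2M)$ coordinates. By Hoeffding's inequality, its squared error exceeds $8M'v$ with probability at most $e^{-n/8}\le1/N$.

Since $F$ is anonymous, we may apply this estimator to a uniformly random permutation of $x$. It then needs only a uniform sample without replacement of size at most $N/(2M)$. By Chebyshev's inequality, an $M$-sample is large enough to supply one except with probability at most $4M/N$. The mean squared error is therefore at most

$$8M'v+\frac1N+\frac{4M}N=O(Mv\log N).$$

Averaging over the estimator's internal randomness does not increase this error. ∎

### D.3 Proof of Theorem 11

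Take $B=2D$. Part 1 follows from Theorem 9 and from Theorem 3 applied to a design with $K$ teams and cost at most $2v_F(K)$. The upper bound in part 2 follows from (5) and Theorem 3, and the one in part 3 is Theorem 4. Both remaining lower bounds follow from Theorem 9 and Lemma 10. ∎

### D.4 Proof of Proposition 12

The binary entropy of $1/10$ is below $0.47$. By the Gilbert–Varshamov bound, for large $N$ there is a binary linear code of length $N$, dimension at least $N/2$ and distance greater than $N/10$. Its dual $\mathcal C$ has at most $2^{N/2}$ words. Any set of at most $N/10$ coordinates of a uniform word of $\mathcal C$ is uniformly distributed.

Let $h(x)$ be the Hamming distance from $x$ to $\mathcal C$, divided by $N$. At most $2^{0.97N}$ strings have $h\le1/10$. For large $N$, the mean of $h$ is thus at least $1/11$ under the uniform law on $\{0,1\}^N$. Under the uniform law on $\mathcal C$, it is zero.

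**Monotone objective.** Take $\mathcal X=\{0,1\}$ and $F(x)\propto h(x)+\frac1N\sum_ix_i$. This is monotone, because changing one bit changes $h$ by at most $1/N$. The normalizing constant lies in $[1,2]$.

**Anonymous objective.** Take $|\mathcal X|=2N$ and identify its elements with pairs $(j,a)\in[N]\times\{0,1\}$. Set

$$F\big((j_i,a_i)_{i\in V}\big)\propto\frac1N\min_{c\in\mathcal C}\big|\{i:a_i\ne c_{j_i}\}\big|.$$

When $j_i=i$ for all $i$, the right-hand side is $h(a)$. The normalizing constant therefore lies in $[1/11,1]$.

In both cases one coordinate changes $F$ by $O(1/N)$, so the Efron–Stein inequality gives variance $O(1/N)$ under every product distribution. In both cases we also have two laws under which the means of $F$ differ by at least $1/22$, while their marginals agree on every set of at most $N/10$ agents.

A partition has at most ten teams larger than $N/10$, and only these can account for the difference of the means. By Cauchy–Schwarz, every design of cost $v$ satisfies $1/22\le2\sqrt{10v}$. ∎
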